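\documentclass[twoside,onecolumn]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\one{\mathbf{1}}
\def\Hcal{\mathcal{H}}
\def\Ecal{\mathcal{E}}
\def\bK{\mathbf{K}}
\def\bC{\mathbf{C}}
\def\eps{\epsilon}
\def\wh{\widehat}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Generic Failure of Feature Selection in Sparse Kernel Optimal Scoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse kernel optimal scoring selects features through an $\ell_1$ penalty on weights inside a Gaussian kernel. We ask for which class probabilities a global minimizer can be accurate and still have a zero weight. For logistic models and for deterministic labels, and for almost every feature density, all accurate minimizers asymptotically keep every feature, whatever the sparsity parameter. More generally, if the ridge parameter is $n^{-a}$ with $0<a\le1$, then consistent estimation and selection force the class probability to be an entire function of order at most two. This order is attained. With the Stabilization ridge parameter proposed for the method, the class probability must be a polynomial. Conversely, affine class probabilities are recovered exactly, with no irrepresentable condition.
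\end{abstract}

\section{Introduction}

Sparse kernel optimal scoring (sparse KOS) is a two-group classifier due to Lapanowski and Gaynanova \cite{LG}. It multiplies each feature by a weight inside a Gaussian kernel and minimizes a least squares criterion with two penalties: a ridge penalty $\gamma$ on the discriminant function and an $\ell_1$ penalty $\lambda$ on the weights. A feature is discarded when its weight is zero. The parameter $\gamma$ comes from a rule called Stabilization.

The risk bounds in \cite{LG} concern a fixed kernel, so they do not describe the zeros. These depend on both penalties, because a small weight can be offset by a function of large norm, and large norms are cheap when $\gamma$ is small. Stabilization gives $\gamma\asymp1/n$. We therefore ask: for which class probabilities $\eta(x)=\Pr(\text{class }1\mid X=x)$ can sparse KOS estimate $\eta$ consistently and also discard a feature?

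For a generic feature density there are very few. The reason is roughly as follows. Let $r$ be the approximation error of the fit. A discarded feature becomes usable at weight $\sqrt\gamma$, which costs $\lambda\sqrt\gamma$. Even very weak dependence on the other features lets it reduce the loss by nearly $\|r\|^2$. On the other hand, $\lambda$ cannot be much larger than $\|r\|$, since otherwise it would pay to shrink the remaining weights. A zero weight thus forces $\|r\|$ to be at most about $\sqrt\gamma$, and the Gaussian kernel achieves this only for entire functions.

Our contributions are the following: (i) for a class of $\eta$ that includes logistic models and deterministic labels, we show that accurate solutions have no zero weight, uniformly in the tuning parameters; (ii) for general $\eta$ and $\gamma=n^{-a}$, $0<a\le1$, we show that $\eta$ must be entire of order at most two; (iii) for Stabilization we show that $\eta$ must be a polynomial; and (iv) we prove exact selection for affine $\eta$ and for a function of order two, under arbitrary dependence with a density bounded above and below.

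\subsection{Related Work}

Weighted kernels with a penalty on the weights were developed in \cite{GC,Allen}. One group of selection guarantees places structural conditions on the target or the design. Chen et al.\ \cite{Chen} add a second $\ell_1$ penalty and assume, among other conditions, that the target is a finite kernel expansion at the true weights. For the Gaussian kernel such a target is entire of order two. Fang et al.\ \cite{Fang} use a version of the irrepresentable condition of the lasso \cite{ZY}. Matsui et al.\ \cite{Matsui} avoid that condition with a two-stage method, for power series kernels and targets in the reproducing kernel Hilbert space.

A second group allows general targets and assumes that the noise features are independent of the relevant ones \cite{RLJ21,JLR,RLJ25}. In particular, \cite{RLJ25} proves exact recovery by global minimizers of the population objective for small ridge parameters. The authors of \cite{JLR} allow weak dependence for a related metric learning objective. They note that their results do not exclude the selection of a dependent irrelevant feature, and that numerical examples of this are hard to find. We show that for global minimizers of sparse KOS such selection is the typical outcome. We know of no earlier necessary condition on the target for weighted kernel selection.

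Several of our ingredients are known. Gaussian kernel methods become polynomial methods as the weights vanish \cite{DF,Barthelme}, and a fixed Gaussian kernel approximates functions of finite smoothness only at a logarithmic rate \cite{SZ}. For linear models, penalizing scale factors is equivalent to a bridge penalty on the coefficients \cite{GC}. We also use the Gaussian basis of \cite{SHS} and the small ball inequality of \cite{RV}. Our notion of a generic density is modeled on prevalence \cite{HSY}.

\subsection{Notation}

The dimension $p$ is fixed. Let $\mu$ be the uniform probability measure on $\Omega=[-1,1]^p$. For functions, $\|\cdot\|$ is the $L^2(\mu)$ norm and $\|\cdot\|_\infty$ is the supremum on $\Omega$. We write $\E_n$ for the sample average and $\|h\|_n^2=\E_nh^2$. Multi-indices are denoted by $\nu$, and $e_\nu$ are the orthonormal tensor Legendre polynomials. For real $k\ge0$, $\Pi_k$ is the $L^2(\mu)$ projection onto polynomials of total degree at most $k$, and $E_k=\|\eta-\Pi_k\eta\|$. An entire function on $\mathbb C^p$ has order at most $\rho$ if it is $O(\exp\|\zeta\|_2^{\rho'})$ for every $\rho'>\rho$. Statements about $\eta$ hold up to null sets.

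\section{Sparse Kernel Optimal Scoring}

\subsection{Regression Form}

Let $(x_i,z_i)_{i=1}^n$ be independent copies of $(X,Z)$, where $Z\in\{0,1\}$ indicates class 1. We suppose that $\eta(x)=\E(Z\mid X=x)$ is not constant, and we let $S$ be the set of coordinates on which it depends. Let $\bK_w$ be the matrix with entries $\exp\{-\sigma^{-2}\sum_jw_j^2(x_{ij}-x_{i'j})^2\}$ and let $\bC=I-n^{-1}\one\one^\top$. Sparse KOS solves
\begin{equation}\label{eq:kos}
\min_{\alpha\in\R^n,\ w\in[-1,1]^p}\Big\{\frac1n\|Y\wh\theta-\bC\bK_w\bC\alpha\|_2^2+\gamma\,\alpha^\top\bC\bK_w\bC\alpha+\lambda_0\|w\|_1\Big\},
\end{equation}
where the scored labels are $Y\wh\theta=(z-\bar z\one)/\sqrt{\wh v}$ with $\wh v=\bar z(1-\bar z)$. As in the theoretical part of \cite{LG}, we omit the term $10^{-5}I$ that is added there for numerical stability. Throughout, $\sigma$ lies in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$.

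Put $u_j=\sqrt2|w_j|/\sigma$, $G_u(x)=\exp(-\frac12\sum_ju_j^2x_j^2)$ and $k_u(x,x')=G_u(x-x')$. The Hilbert space $\Hcal_u$ of this kernel consists of the functions
\begin{equation}\label{eq:rkhs}
f=G_uF,\qquad F(x)=\sum_\nu F_\nu x^\nu,\qquad\|f\|_u^2=\sum_\nu\frac{\nu!\,F_\nu^2}{u^{2\nu}}<\infty,
\end{equation}
with the convention $0/0=0$ \cite{SHS}. Multiplying \eqref{eq:kos} by $\wh v$ and using the representer theorem gives the equivalent problem
\begin{equation}\label{eq:main}
\min_{u\in[0,\sqrt2/\sigma]^p,\ b\in\R,\ f\in\Hcal_u}\big\{\E_n(Z-b-f)^2+\gamma\|f\|_u^2+\lambda\|u\|_1\big\},\qquad\lambda=\wh v\sigma\lambda_0/\sqrt2 .
\end{equation}
With probability tending to one, $\lambda\asymp\lambda_0$. A \emph{solution} is a global minimizer $(\wh u,\wh b,\wh f)$ of \eqref{eq:main}. We write $\wh g=\wh b+\wh f$ and $\wh S=\{j:\wh u_j\ne0\}$. The projected value of \cite{LG} equals $(\wh g-\bar z)/\sqrt{\wh v}$. Hence its expected optimal scoring risk converges to the least possible value exactly when $\|\wh g-\eta\|\to0$.

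\subsection{The Stabilization Ridge Parameter}

Let $H=\bC\bK_{\one}\bC$. Stabilization sets $\gamma=\wh t/(1-\wh t)$, where $\wh t$ is the truncation to $[0,1]$ of
$$
\widetilde t=\frac{1}{n-2}\Big(\frac{n^{-1}\|\mathrm{diag}(H)\|_F^2}{n^{-2}\|H\|_F^2}-1\Big).
$$
Let $\bar k$ be the centered population kernel and $X'$ an independent copy of $X$. By the law of large numbers, uniformly in $\sigma$, $n\widetilde t$ converges to $\E\bar k(X,X)^2/\E\bar k(X,X')^2-1$. If $X$ has a density, then $\bar k$ has rank greater than one, and the limit is positive by the Cauchy--Schwarz inequality. So Stabilization gives $\gamma\asymp1/n$ with probability tending to one.

\section{Limits of Feature Selection}

We work under two assumptions.

\begin{assumption}\label{as:design}
The vector $X$ has a density $\varphi$ with respect to $\mu$ that is bounded and bounded away from zero.
\end{assumption}

\begin{assumption}\label{as:smooth}
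There is $\alpha>0$ such that $E_k=O(k^{-\alpha})$.
\end{assumption}

Assumption~\ref{as:smooth} holds if $\eta$ has any positive Sobolev smoothness. It allows indicators of sets with piecewise smooth boundary.

\begin{definition}
Let $\varphi_0$ satisfy Assumption~\ref{as:design}, let $s>2p$, and let $\xi_\nu$ be independent and uniform on $[-1,1]$. Put
$$
\varphi_\xi=\varphi_0+c_*\sum_{\nu\ne0}(1+|\nu|)^{-s}\xi_\nu e_\nu,
$$
where $c_*>0$ is small enough that the perturbation is always bounded by $\frac12\inf\varphi_0$. For a fixed $\eta$, a statement holds for \emph{almost every design} if, for every such $(\varphi_0,s,c_*)$, it holds with $\varphi=\varphi_\xi$ for almost every $\xi$.
\end{definition}

The series converges uniformly because $\|e_\nu\|_\infty\le(1+2|\nu|)^{p/2}$. The perturbation can be made as small as desired in any $C^k$ norm, and it does not change with $n$. With $\varphi_0=1$ the features are arbitrarily close to independent.

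\begin{definition}
The function $\eta$ is \emph{rough} if $E_k>0$ for all $k$ and $\log(1/E_k)=o(k\log k)$.
\end{definition}

This is a weak requirement. By Lemma~\ref{lem:rough}, $\eta$ is rough if its log-odds is a nonconstant polynomial, as in linear and quadratic discriminant analysis. It is also rough if it is constant on some open set. The second simulated model of \cite{LG} is of this kind and satisfies both assumptions.

\begin{theorem}\label{thm:dense}
Let $\eta$ be rough and satisfy Assumption~\ref{as:smooth}. For almost every design and every $A\ge1$, there is $\delta>0$ such that the following holds with probability tending to one, simultaneously for all $\lambda\ge0$, $\gamma\ge n^{-A}$ and $\sigma\in[\sigma_-,\sigma_+]$:
$$
\text{every solution with }\|\wh g-\eta\|\le\delta\text{ has }\wh S=\{1,\dots,p\}.
$$
If $\mu(0<\eta<1)>0$, the conclusion extends to all $\gamma>0$ for solutions that also satisfy $\|\wh g-\eta\|_n\le\delta$.
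\end{theorem}

Because it is uniform, Theorem~\ref{thm:dense} applies to cross-validation and to tuning by an oracle. Accurate solutions do occur.

\begin{corollary}\label{cor:stab}
Let $\eta$ be as in Theorem~\ref{thm:dense}, let $\gamma$ be given by Stabilization, and let $0\le\lambda\le n^{o(1)}$. For almost every design, $\|\wh g-\eta\|\to0$ in probability and $\Pr(\wh S=\{1,\dots,p\})\to1$.
\end{corollary}

There are also explicit designs with this behavior. An example covered by the next result is $p=2$, $S=\{1\}$ and $\varphi(x)=1+cx_2\eta(x_1)$ with $0<c<1$.

\begin{proposition}\label{prop:explicit}
Let $\eta$ be rough, let Assumption~\ref{as:design} hold, and let $A\ge1$. Suppose that $j\notin S$ and that $\E\{X_j\mid(X_l)_{l\ne j}\}=c_0+c_1\eta(X)$ with $c_1\ne0$. There is $\delta>0$ such that, with probability tending to one, every solution with $\gamma\ge n^{-A}$ and $\|\wh g-\eta\|\le\delta$ has $j\in\wh S$.
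\end{proposition}

Our second theorem drops roughness and determines how smooth $\eta$ has to be.

\begin{theorem}\label{thm:necessary}
Let Assumption~\ref{as:smooth} hold. For almost every design the following is true. Let $(\lambda,\gamma,\sigma)$ be chosen by any rule, which may use the data and the distribution, such that $\log(1/\gamma)/\log n\to a\in(0,1]$ in probability. Suppose that a sequence of solutions satisfies
$$
\|\wh g-\eta\|\to0\ \text{ in probability}\qquad\text{and}\qquad\liminf_{n\to\infty}\Pr\big(\wh S\ne\{1,\dots,p\}\big)>0.
$$
\begin{enumerate}
\item[(a)] Then $\eta$ is the restriction of an entire function of order at most $2$.
\item[(b)] If $a=1$, and in particular under Stabilization, then $\eta$ is a polynomial.
\end{enumerate}
\end{theorem}

Part (b) excludes probit models, sinusoids, and even nonconstant functions in the Gaussian space $\Hcal_u$ itself. Its proof uses the label noise to bound $\lambda$ from below. It then shows that the Gaussian factor in \eqref{eq:rkhs} would need a rational approximation that is too good to exist.

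\section{Exact Feature Selection}

The exceptions in both parts of Theorem~\ref{thm:necessary} occur, and they occur for every design.

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{as:design} hold. In each of the following cases, every sequence of solutions satisfies $\|\wh g-\eta\|\to0$ in probability and $\Pr(\wh S=S)\to1$.
\begin{enumerate}
\item[(a)] $\eta(x)=b_0+\beta^\top x$, $\gamma$ is given by Stabilization, and $\lambda\asymp1$.
\item[(b)] $\sigma$ is fixed, $\eta(x)=b_0+\beta\prod_{j\in S}x_je^{-x_j^2/\sigma^2}$ with $\beta\in\R\setminus\{0\}$, $\gamma=n^{-a}$ with $0<a<2/3$, and $\lambda\asymp\gamma/\log n$.
\end{enumerate}
\end{theorem}

The function in (b) has order exactly $2$. So the order in Theorem~\ref{thm:necessary}(a) cannot be lowered for any $a<2/3$.

\section{Discussion}

Under Stabilization and a generic design, the sparse KOS criterion combines estimation with selection when $\eta$ is affine, and cannot do so unless $\eta$ is a polynomial. We have not determined which polynomials of degree two or more can be recovered, nor the largest possible order for $2/3\le a<1$. The results are asymptotic, and accuracy refers to the optimal scoring risk. They concern exact zeros, so they leave open whether thresholding the weights restores consistency.

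The results also concern global minimizers. For fixed data and $\gamma$, the minimum over $(b,f)$ of the first two terms of \eqref{eq:main} is Lipschitz in $(u_1^2,\dots,u_p^2)$, whereas the penalty is linear in $u$. For $\lambda>0$, a minimizer with some coordinates constrained to zero is therefore a local minimizer of the full problem; see \cite{RLJ21} for related traps. The linearized algorithm of \cite{LG} cannot revive a zero weight, since the kernel has zero derivative there. It may thus return sparse and accurate fits in the setting of Theorem~\ref{thm:dense}. For large $n$, such fits are not global minimizers, and their sparsity is due to the local search.

\appendix

\section{Basic Estimates}\label{app:basic}

Positive constants $c,C$ may change between occurrences. They may depend on the distribution, on $p$, $\sigma_\pm$ and on fixed exponents, but never on $n,\lambda,\gamma$ or $u$. We put
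$$
U=\sqrt2/\sigma_-,\qquad L=\log(1/\gamma),\qquad\psi_n=(\log n)^{2p}/\sqrt n .
$$

\subsection{Taylor Coefficients}

For an entire function $h=\sum h_\nu x^\nu$ and $R\ge1$, let $[h]_R=\sum|h_\nu|R^{|\nu|}$. For real $k\ge0$, let $T_kh$ be the sum of the terms of degree at most $k$. The norm $[\cdot]_R$ is submultiplicative, $\|h\|_\infty\le[h]_1$, and $R[\partial_jh]_R\le[h]_{2R}$. For $R\le R'$,
\begin{equation}\label{eq:trunc}
[h-T_kh]_R\le(R/R')^k[h]_{R'},\qquad[T_kh]_{R'}\le(R'/R)^k[h]_R .
\end{equation}
For a polynomial $P$ of degree at most $k$, with $k\ge1$, the Legendre expansion and Markov's inequality for derivatives \cite{BE} give
\begin{equation}\label{eq:poly}
[P]_R\le(CR)^k\|P\|,\qquad\|\partial^\nu P\|_\infty\le C_\nu k^{p+2|\nu|}\|P\|.
\end{equation}
Applying the first bound to $\Pi_k\eta-\Pi_{k-1}\eta$ gives $[\eta]_R\le1+\sum_{k\ge1}(CR)^kE_{k-1}$. This yields Bernstein's classical criterion (see \cite{Varga}):
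\begin{equation}\label{eq:bernstein}
E_k\le k^{-k/\rho+o(k)}\quad\Longrightarrow\quad\eta\text{ is entire of order at most }\rho .
\end{equation}
For $f=G_uF\in\Hcal_u$, \eqref{eq:rkhs} and the Cauchy--Schwarz inequality give $\|f\|_\infty\le\|f\|_u$ and
\begin{equation}\label{eq:growth}
[G_u^{\pm1}]_R=e^{\|u\|_2^2R^2/2},\qquad[F]_R\le\|f\|_ue^{\|u\|_2^2R^2/2},\qquad[f]_R\le\|f\|_ue^{\|u\|_2^2R^2}.
\end{equation}
Let $\|h\|_\star=\sup_{R\ge1}e^{-(4pU^2+1)R^2}[h]_R$. Taking $R'=\sqrt k$ in \eqref{eq:trunc},
\begin{equation}\label{eq:tail}
[h-T_kh]_2\le C^kk^{-k/2}\|h\|_\star\qquad(k\ge4).
\end{equation}
Fix $B,B'$ and $\nu$. If $\|h\|_\star\le e^{Bk}$ and $k$ is large, then \eqref{eq:poly} and \eqref{eq:tail} imply
\begin{equation}\label{eq:markov}
[h-T_kh]_2\le e^{-B'k},\qquad\|\partial^\nu h\|_\infty\le k^C\|h\|+e^{-B'k}.
\end{equation}

\subsection{Ridge Fits at Fixed Weights}

For $u\in[0,U]^p$ and $\gamma>0$, let $g=b+f$ minimize $\E(Z-g)^2+\gamma\|f\|_u^2$, and let $\wh g=\wh b+\wh f$ minimize the empirical version. Put
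$$
f=G_uF,\qquad r=\eta-g,\qquad\wh r=Z-\wh g,\qquad\Delta=\|r\|+\psi_n .
$$
When we discuss a solution, these objects are taken at $u=\wh u$. Expectations $\E$ of such functions are over a fresh observation.

Comparison with the zero function gives $\|\wh r\|_n\le1$, $\|r\|\le C$ and $\|f\|_u,\|\wh f\|_u\le\gamma^{-1/2}$. Hence $\|g\|_\star,\|\wh g\|_\star\le3\gamma^{-1/2}$ for $\gamma\le1$. The normal equations are
\begin{equation}\label{eq:normal}
\E r=0,\quad f=\gamma^{-1}\E\{r\,k_u(\cdot,X)\};\qquad\E_n\wh r=0,\quad\wh f=\gamma^{-1}\E_n\{\wh r\,k_u(\cdot,X)\}.
\end{equation}
In particular $F_\nu=\gamma^{-1}u^{2\nu}\E(rx^\nu G_u)/\nu!$, and
\begin{equation}\label{eq:source}
\E(r\eta)=\E r^2+\gamma\|f\|_u^2,\qquad[F]_R\le C\gamma^{-1}\|r\|\,e^{\|u\|_2^2R}.
\end{equation}
We also have $r=(I+\gamma^{-1}\mathcal T_u)^{-1}(\eta-\E\eta)$, where the centered kernel operator $\mathcal T_u$ is positive, has norm at most one and is Lipschitz in $u$. By the resolvent identity, $r$ is $Ct^{-2}$-Lipschitz in $\|\cdot\|$ as a function of $(u,\gamma)\in[0,U]^p\times[t/2,t]$, for $t\le1$. The same holds for $\wh r$ in $\|\cdot\|_n$.

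Finally, \eqref{eq:tail} applied to $f$ shows that for small $\gamma$,
\begin{equation}\label{eq:approx}
E_{3L/\log L}\le\|r\|+\sqrt\gamma .
\end{equation}
So if $\eta$ is rough, then $\|r\|\ge\gamma^{o(1)}$ as $\gamma\to0$, uniformly in $u$.

\section{Technical Proofs}

Theorems~\ref{thm:dense} and~\ref{thm:necessary} follow from Theorems~\ref{thm:key} and~\ref{thm:noise} in Section~\ref{sec:supp}, and Theorem~\ref{thm:key} rests on Theorem~\ref{thm:design}. The lemmas are in Appendix~\ref{app:lemmas}; their proofs do not use this appendix.

If $j\in S$, then $\eta$ has positive distance from the functions that do not depend on $x_j$. Therefore $S\subset\wh S$ whenever $\|\wh g-\eta\|$ is small enough. We use this without further comment.

\subsection{Proofs of the Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
We may take $A$ to be an integer with $A\ge3$. Consider a solution with a zero weight and $\|\wh g-\eta\|\le\delta$.

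First let $n^{-A}\le\gamma\le\gamma_0$. For large $n$ we have $\psi_n\le\gamma^{1/(3A)}$. Theorem~\ref{thm:key} with $\eps=1/(48A)$ gives $\|r\|\le\gamma^\tau+C\gamma^{1/(6A)}$. For small enough $\gamma_0$ this contradicts $\|r\|\ge\gamma^{o(1)}$.

Next let $\gamma>\gamma_0$. By \eqref{eq:tail}, $\|\wh g-\eta\|\ge E_k-C^kk^{-k/2}\gamma_0^{-1/2}$. Roughness makes the right side positive for some $k$, and we take $\delta$ below that value.

For the last statement, let $\gamma<n^{-3}$ and $\eps=1/100$. By Lemma~\ref{lem:large}, some $l$ has $u_l\ge\gamma^{\eps/K}$, with $K$ as in \eqref{eq:V}. Hence $\lambda\le\gamma^{-\eps}$ by Lemma~\ref{lem:opt}(a), and $\|x_l^kG_u\|_u^2=k!\,u_l^{-2k}\le C\gamma^{-2\eps}$ for $k<K$. Theorem~\ref{thm:noise} and \eqref{eq:entrycrude} give $c\gamma^{2\eps}/n\le C\gamma^{1/2-3\eps}$, which is false for large $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stab}]
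Fix $k\ge1$. Apply \eqref{eq:compare} with $u'=\gamma^{1/(4k)}\one$, $b'=0$ and $f'=G_{u'}\Pi_k\eta$. Then $\gamma\|f'\|_{u'}^2=O(\sqrt\gamma)$, $\lambda\|u'\|_1\to0$ and $\|f'-\eta\|\to E_k$. Since $k$ is arbitrary, $\|\wh g-\eta\|\to0$ in probability. Theorem~\ref{thm:dense} gives the rest.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:explicit}]
As in the proof of Theorem~\ref{thm:dense}, it suffices to treat $n^{-A}\le\gamma\le\gamma_0$. Suppose $u_j=0$ and put $h=G_uT_L(1/G_u)$. Then $0\le h\le1$ on $\Omega$, $\|h-1\|_\infty\le\gamma$, and
$$
\|h\|_u^2\le\sum_{2|\nu|\le L}\frac{(2\nu)!}{4^{|\nu|}(\nu!)^2}\le(L+1)^p .
$$
The function $r$ does not depend on $x_j$ and has mean zero, so $\E(rx_jh)=c_1\E(r\eta)+O(\gamma)$. By \eqref{eq:source}, \eqref{eq:approx} and \eqref{eq:corr}, $|\E_n(\wh rx_jh)|\ge\gamma^{o(1)}$. Lemmas~\ref{lem:opt}(a) and~\ref{lem:large} give $\lambda\le\gamma^{-1/4}$. This contradicts \eqref{eq:entrycrude} for small $\gamma_0$.
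\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
We may assume that $\eta$ is not a polynomial. The event that some weight vanishes has probability bounded away from zero. By a diagonal argument we can therefore pick one outcome for each large $n$ so that the following hold along the resulting deterministic sequence:
\begin{itemize}
\item some weight vanishes, $\|\wh g-\eta\|\to0$ and $L\sim a\log n$;
\item the event $\Ecal_n$ of Lemma~\ref{lem:emp} occurs;
\item if $\mu(0<\eta<1)>0$, then for each rational $\eps$ the conclusion of Theorem~\ref{thm:noise} holds for large $n$.
\end{itemize}
Write $y\lessapprox y'$ for $y\le\gamma^{-o(1)}y'$. Put $G=G_u$, $N=L/\log L$ and $\Lambda=L/\sqrt{\log L}$. Note that $C^N\lessapprox1$, $e^{C\Lambda}\lessapprox1$ and $\psi_n\lessapprox\sqrt\gamma$.

\medskip\noindent\emph{Step 1: $\eta$ is entire of finite order.}
Theorem~\ref{thm:key} with $\eps=1/32$ and \eqref{eq:approx} give $E_{3N}\le\gamma^c$. Since $L\sim a\log n$, for each large $k$ there is an $n$ with $3N\le k$ and $k\log k\sim3L$. So $E_k\le k^{-ck}$ for all large $k$, and $\eta$ has finite order $\rho$ by \eqref{eq:bernstein}.

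We can now take $\tau=1$ and any rational $\eps$ in Theorem~\ref{thm:key}, so $\|r\|\lessapprox\sqrt\gamma$. Fix $0<\beta<\min(1/\rho,1/2)$. Then $[\eta]_{2L^\beta}\lessapprox1$, and so $[r]_{L^\beta}\le\gamma^{-1}$. For $k=3N/\beta$, \eqref{eq:trunc} gives $[r-T_kr]_2\le\gamma$, and \eqref{eq:poly} gives $[T_kr]_2\le C^k(\|r\|+\gamma)$. Hence
\begin{equation}\label{eq:rsmall}
[r]_2\lessapprox\sqrt\gamma .
\end{equation}

\medskip\noindent\emph{Step 2: proof of (a).}
Suppose $\rho>2$. Let $R=\sqrt\Lambda$, so that $R^N=\gamma^{-1/2+o(1)}$. We differentiate to remove the intercept. For each $j$ put
$$
F^{(j)}=\partial_jf/G=\partial_jF-u_j^2x_jF=(\partial_j\eta-\partial_jr)/G .
$$
By \eqref{eq:source}, $[F^{(j)}]_{R^2}\lessapprox\gamma^{-1/2}$. From \eqref{eq:trunc}, \eqref{eq:growth} and \eqref{eq:rsmall},
\begin{align*}
[F^{(j)}-T_NF^{(j)}]_R&\le R^{-N}[F^{(j)}]_{R^2}\lessapprox1,\\
[T_N(\partial_jr/G)]_R&\le R^N[\partial_jr/G]_1\lessapprox1,\\
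[T_N(\partial_j\eta/G)]_R&\le(R/L^\beta)^N[\partial_j\eta/G]_{L^\beta}\lessapprox\gamma^{\beta-1/2}.
\end{align*}
Since $[G]_R\lessapprox1$, we get $[\partial_jf]_R\lessapprox\gamma^{\beta-1/2}$. For $k=(2-2\beta)N+1$ it follows that
$$
E_k\le\|r\|+[f-T_kf]_1\le\|r\|+R^{1-k}\sum_j[\partial_jf]_R\lessapprox\sqrt\gamma .
$$
Letting $n$ vary as in Step 1, \eqref{eq:bernstein} gives $\rho\le4-4\beta$. As $\beta\uparrow1/\rho$ this becomes $(\rho-2)^2\le0$, a contradiction.

\medskip\noindent\emph{Step 3: a lower bound on $\lambda$.}
From now on $a=1$, and we seek a contradiction. Let $M=u_l$ be the largest weight. By Lemma~\ref{lem:large}, $M\gtrapprox1$. By \eqref{eq:source} and \eqref{eq:close}, $\|f\|_u,\|\wh f\|_u\lessapprox\gamma^{-1/4}$. So in \eqref{eq:entryfine} we have $\omega\lessapprox\gamma^{3/4}$ and $\Delta\lessapprox\gamma^{1/2}$.

Theorem~\ref{thm:noise} applies. Indeed, $0<\eta<1$ almost everywhere because $\eta$ is entire and nonconstant, and $\|\wh g-\eta\|_\infty\to0$ by \eqref{eq:markov}, \eqref{eq:rsmall} and \eqref{eq:close}. Combining that theorem with \eqref{eq:entryfine} for $h=x_l^kG$ gives $\gamma^{1+2\eps}\lessapprox\lambda\sqrt\gamma+\gamma^{5/4}$ for every rational $\eps\in(0,1)$. Therefore
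\begin{equation}\label{eq:lambdalow}
\lambda M\gtrapprox\sqrt\gamma .
\end{equation}
Now redefine $R=\sqrt\Lambda/M$, and define the real number $m$ by $R^m=\gamma^{-1/4}$. Then $R\lessapprox1$, $m\to\infty$ and $m=O(N)=o(\Lambda)$. By \eqref{eq:growth}, \eqref{eq:source} and \eqref{eq:rsmall},
\begin{equation}\label{eq:scales}
[G^{\pm1}]_R\lessapprox1,\qquad[F]_R,\,[f]_R\lessapprox R^m,\qquad[F]_{R^2}\lessapprox R^{2m},\qquad[r]_1\lessapprox R^{-2m}.
\end{equation}
Since $\eta=b+f+r$, this implies
\begin{equation}\label{eq:etatail}
[\eta-T_k\eta]_1\lessapprox R^{m-k}\qquad(0\le k\le3m).
\end{equation}

\medskip\noindent\emph{Step 4: $\eta$ has large coefficients near degree $m$.}
We claim that for each fixed $\eps\in(0,1)$,
\begin{equation}\label{eq:big}
[\eta-T_{(1-\eps)m}\eta]_1\gtrapprox1 .
\end{equation}
Otherwise the left side is at most $R^{-2\theta m}$ along a subsequence, for some $\theta\in(0,\eps]$. Put $k=(1+\theta)m$ and $D=R^{(1-\theta)m}$. Then $[T_k\eta]_R\le CR^{(1-\eps)m}+R^{k-2\theta m}\le CD$ and $[T_kr]_R\lessapprox1$. Using $F+b/G=(\eta-r)/G$ and \eqref{eq:scales},
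\begin{equation}\label{eq:twoparts}
[T_k(F+b/G)]_R\lessapprox D,\qquad[F-T_kF]_R\le R^{-k}[F]_{R^2}\lessapprox D .
\end{equation}
Let $2i$ be the largest even integer not exceeding $k$. Consider the coefficient of $x_l^{2i}$, multiplied by $R^{2i}$. For $1/G$ it equals $(\Lambda/2)^i/i!\ge1$. For $F$ its absolute value is at most $R^{-2i}[F]_{R^2}\lessapprox D$. So \eqref{eq:twoparts} gives first $|b|\lessapprox D$, and then $[F]_R,[f]_R\lessapprox D$.

This allows smaller weights. Put $u'=(M/2p)\one$ and $f'=G_{u'}T_{3m}(f/G_{u'})$. We have $[f/G_{u'}]_R\lessapprox D$, so $\|f'-f\|_\infty\lessapprox R^{-3m}D\le\sqrt\gamma$. For $|\nu|\le3m$ and large $n$,
$$
\sqrt{\nu!}/(u')^\nu\le(2p\sqrt{3m}/M)^{|\nu|}\le R^{|\nu|},
$$
so $\|f'\|_{u'}\lessapprox D$. Applying \eqref{eq:compare} to $(u',b,f')$ gives $\lambda M/2\lessapprox\gamma+\gamma D^2\le2\gamma^{(1+\theta)/2}$. This contradicts \eqref{eq:lambdalow} and proves \eqref{eq:big}.

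\medskip\noindent\emph{Step 5: comparison of two sample sizes.}
Let $m'$ and $\gamma'=\gamma^{40+o(1)}$ be the values at sample size $n^{40}$. By \eqref{eq:big} at that sample size and \eqref{eq:etatail} at sample size $n$,
$$
[\eta-T_{(1-\eps)m'}\eta]_1\gtrapprox1,\qquad[\eta-T_{(1+\eps)m}\eta]_1\lessapprox\gamma^{\eps/4}.
$$
These tails decrease with the degree, so $(1-\eps)m'\le(1+\eps)m$ for large $n$. Taking $\eps=0.01$ gives $1.05m'\le1.1m$. Then \eqref{eq:etatail} at sample size $n^{40}$ yields
\begin{equation}\label{eq:gap}
[\eta-T_{1.1m}\eta]_1\lessapprox(\gamma')^{1/80}\lessapprox R^{-2m}.
\end{equation}

\medskip\noindent\emph{Step 6: proof of (b).}
Let $P=T_{1.1m}F$ and $Q=T_{1.1m}f$. By \eqref{eq:scales} and \eqref{eq:gap},
\begin{equation}\label{eq:pade}
[F-P]_R\lessapprox R^{0.9m},\qquad[T_{2.5m}f-Q]_R\le R^{2.5m}[f-Q]_1\lessapprox R^{0.5m}.
\end{equation}
Define the bilinear expression $W(P,Q)=P\,\partial_lQ-Q\,\partial_lP+M^2x_lPQ$. Since $f=GF$, we have $W(F,f)=0$. Thus $W(T_{2.5m}F,T_{2.5m}f)$ has no terms of degree at most $2.2m+1$, whereas $W(P,Q)$ has only such terms. For polynomials of degree at most $2.5m$ we have $[W(P_1,Q_1)]_R\lessapprox[P_1]_R[Q_1]_R$. Bilinearity, \eqref{eq:scales} and \eqref{eq:pade} now give
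$$
[W(P,Q)]_R\le[W(P,Q)-W(T_{2.5m}F,T_{2.5m}f)]_R\lessapprox R^{1.9m}.
$$
On the other hand, \eqref{eq:big} with $\eps=0.01$, \eqref{eq:gap} and \eqref{eq:rsmall} show that $[Q]_R\gtrapprox R^{0.99m}$. Since $Q=T_{1.1m}(GP)$, also $[P]_R\gtrapprox R^{0.99m}$. Lemma~\ref{lem:wronskian} applies because $M^2R^2=\Lambda$ and $m=o(\Lambda)$. It gives $[W(P,Q)]_R\gtrapprox R^{1.98m}$. As $R^m=\gamma^{-1/4}$, the two bounds are incompatible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We work on $\Ecal_n$. Put $e=\|\wh g-\eta\|$ and $D=e^2+\psi_n^2+\lambda\sum_{j\notin S}u_j$. By \eqref{eq:close}, $\Delta^2\le CD$. If $u_j>0$ for some $j\notin S$, then Lemma~\ref{lem:opt}(c) gives $\lambda^2\gamma\le C\lambda u_j\Delta^2\le CD^2$. It therefore suffices to show that $D\to0$ and $D^2=o(\lambda^2\gamma)$.

For a nonzero $\nu\in\{0,1\}^p$, the coefficient of $x^\nu$ in $\wh f/G_u$ equals $\wh g_\nu$, because $G_u$ is even in each variable. By \eqref{eq:markov},
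\begin{equation}\label{eq:coef}
|\wh g_\nu-\eta_\nu|\le(\log n)^Ce+n^{-1}.
\end{equation}

(a) Let $\wh\beta=\nabla\wh g(0)$, so that $\|\wh f\|_u^2\ge\sum_{j\in S}\wh\beta_j^2/u_j^2$. The minimum of $\gamma y^2/t^2+\lambda t$ over $t\ge0$ is $\chi|y|^{2/3}$, where $\chi=3(\gamma\lambda^2/4)^{1/3}$. It is attained at $t=(2\gamma y^2/\lambda)^{1/3}$. Take these minimizers for $y=\beta_j$ as the weights $u'_j$, and let $g'=b_0+G_{u'}\beta^\top x$. Then $\|g'-\eta\|\le C\gamma^{2/3}$, and \eqref{eq:compare} gives
$$
cD\le C\gamma^{4/3}+C\psi_n^2+\chi\sum_{j\in S}\big(|\beta_j|^{2/3}-|\wh\beta_j|^{2/3}\big)\le C\psi_n^2+C\gamma^{1/3}\|\wh\beta-\beta\|_1 .
$$
By \eqref{eq:coef}, $D\le n^{-2/3+o(1)}$. This suffices because $\lambda^2\gamma\asymp n^{-1}$.

(b) Let $U_0=\sqrt2/\sigma$, $d=|S|$ and $\pi=\prod_{j\in S}(u_j/U_0)^2$. Let $\wh\beta$ be the coefficient of $\prod_{j\in S}x_j$ in $\wh g$. As competitor take $g'=\eta$, with weights $U_0$ on $S$ and zero elsewhere. Then $U_0^{2d}\|f'\|_{u'}^2=\beta^2$, while
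$$
U_0^{2d}\|\wh f\|_u^2\ge\wh\beta^2/\pi\ge2\beta\wh\beta-\beta^2\pi\ge\beta^2+\beta^2(1-\pi)-2|\beta||\wh\beta-\beta|.
$$
Also $\lambda\sum_{j\in S}(U_0-u_j)\le\lambda dU_0(1-\pi)$. Since $\lambda=o(\gamma)$, this is at most $\gamma U_0^{-2d}\beta^2(1-\pi)$ for large $n$. So \eqref{eq:compare} gives $cD\le C\gamma|\wh\beta-\beta|+C\psi_n^2$. By \eqref{eq:coef}, $D\le n^{o(1)}(n^{-2a}+n^{-1})$. This suffices because $\lambda^2\gamma=n^{-3a-o(1)}$ and $3a<2$.
\end{proof}

\subsection{Supplementary Theorems}\label{sec:supp}

Let $\eps\in(0,1)$ be rational. For $j\notin S$, $l\ne j$ and $u$ with $u_j=0$, define
\begin{equation}\label{eq:V}
K=\Big\lceil\frac{5p+6}{\eps}\Big\rceil,\qquad V=\big(\E(r\,x_jx_l^kG_u)\big)_{0\le k<K},\qquad\wh V=\big(\E_n(\wh r\,x_jx_l^kG_u)\big)_{0\le k<K}.
\end{equation}
These vectors measure what can be gained by admitting feature $j$. A single correlation can vanish for special $(u,\gamma)$, which is why we use many of them.

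\begin{theorem}\label{thm:key}
Let $\eta$ satisfy Assumption~\ref{as:smooth} and not be a polynomial. For almost every design, every $A\ge1$ and every rational $\eps\in(0,1)$, there are $\delta,\gamma_0,\tau,C>0$ with the following property. On $\Ecal_n$ and for large $n$, every solution with a zero weight, $n^{-A}\le\gamma\le\gamma_0$ and $\|\wh g-\eta\|\le\delta$ satisfies
$$
\|r\|\le\gamma^\tau+C\gamma^{-8\eps}(\sqrt\gamma+\psi_n).
$$
If $\eta$ is entire, one can take $\tau=1$.
\end{theorem}

\begin{theorem}\label{thm:design}
Let Assumption~\ref{as:smooth} hold. There is $\tau\in(0,1]$, equal to $1$ if $\eta$ is entire, such that for almost every design and all sufficiently small $\gamma$,
$$
\|V\|_\infty\ge\tfrac12\gamma^{2\eps}\|r\|
$$
for all $j,l,u$ as in \eqref{eq:V} with $\|r\|\ge\gamma^\tau$.
\end{theorem}

\begin{theorem}\label{thm:noise}
Let Assumption~\ref{as:design} hold and let $\mu(0<\eta<1)>0$. There are $c,\delta>0$ such that, with probability tending to one,
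$$
\|\wh V\|_\infty\ge c\gamma^\eps n^{-1/2}
$$
for all $\gamma\le n^{-1/2}$ and all $j,l,u$ as in \eqref{eq:V} with $\|\wh g-\eta\|_n\le\delta$.
\end{theorem}

\subsection{Proofs of Supplementary Theorems}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Let $u_j=0$, so that $j\notin S$. Take $\tau$ from Theorem~\ref{thm:design} and suppose $\|r\|\ge\gamma^\tau$. By Lemma~\ref{lem:large}, some $l\ne j$ has $u_l\ge\gamma^{\eps/K}$. Thus $\|x_l^kG_u\|_u^2\le C\gamma^{-2\eps}$ for $k<K$.

By \eqref{eq:markov} with $k=L$, $\|x_l\partial_l\wh g\|_\infty\le L^C$. Lemma~\ref{lem:opt}(a) and \eqref{eq:corr} then give $\lambda u_l\le L^C\Delta$, so $\lambda\le\gamma^{-2\eps}\Delta$ for small $\gamma$. Put $D=\sqrt\gamma+\psi_n$. Since $\omega\le2\sqrt\gamma$ in \eqref{eq:entryfine}, that inequality gives
$$
\|\wh V\|_\infty^2\le C\gamma^{-4\eps}(D\|r\|+D^2).
$$
By \eqref{eq:corr}, $\|V-\wh V\|_\infty\le C\psi_n$. Theorem~\ref{thm:design} now yields $\|r\|^2\le C\gamma^{-8\eps}(D\|r\|+D^2)$, and hence $\|r\|\le C\gamma^{-8\eps}D$.
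\end{proof}

In the next two proofs we identify a unit vector $q\in\R^K$ with the polynomial $q=\sum_{k<K}q_kx_l^k$. The Remez inequality \cite{BE} gives, uniformly in $q$,
\begin{equation}\label{eq:remez}
\mu(|q|\le y)\le Cy^{1/K}\qquad(y>0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Fix $j,l$. Let $t$ be small, $\gamma\in[t/2,t]$ and $d=\lceil t^{-\eps/(2s)}\rceil$. We first show that, for a suitable $\tau$,
\begin{equation}\label{eq:lowfreq}
\|r\|\ge\gamma^\tau\quad\Longrightarrow\quad\|\Pi_d(rqG_u)\|\ge\gamma^{\eps/3}\|r\|\quad\text{for all unit }q.
\end{equation}
Let $\kappa=\|r\|/\|r\|_\infty$. By \eqref{eq:remez}, the set $\{|q|\le c\kappa^{2K}\}$ carries at most half of $\|r\|^2$. So
$$
\|rqG_u\|\ge c\kappa^{2K}\|r\|.
$$
Approximating $rqG_u$ by the polynomial $(\Pi_{d/2}\eta)\,T_{d/2}(qG_u)-T_d(gqG_u)$ and using \eqref{eq:tail}, we get
$$
\|rqG_u-\Pi_d(rqG_u)\|\le CE_{d/2}+\gamma^2 .
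$$
In general, $\|r\|_\infty\le L^C$ by \eqref{eq:markov}, so $\kappa\ge\gamma^{2\tau}$. Also $E_{d/2}\le C\gamma^{\alpha\eps/(2s)}$. Hence \eqref{eq:lowfreq} holds for small $t$ once $(4K+1)\tau<\min\{\eps/3,\alpha\eps/(2s)\}$. If $\eta$ is entire, then $E_{d/2}\le\gamma^2$ and $\|r-T_Lr\|_\infty\le\gamma^2$ for small $t$. For $\|r\|\ge\gamma$, \eqref{eq:poly} then gives $\kappa\ge L^{-C}$, so \eqref{eq:lowfreq} holds with $\tau=1$.

Let $\zeta$ consist of the $\xi_\nu$ with $\nu_j=1$ and $|\nu|\le d+1$, and condition on all the other $\xi_\nu$. The law of $((X_i)_{i\ne j},Z)$ does not depend on $\zeta$. Since $u_j=0$, neither does $r$. Consequently $V=V^0+B\zeta$ with $V^0$ and $B$ fixed, where
$$
B_{k\nu}=c_*(1+|\nu|)^{-s}\int r\,x_jx_l^kG_u\,e_\nu\,d\mu .
$$
The Legendre polynomial of degree one is $\sqrt3x_j$, and $rqG_u$ does not depend on $x_j$. So Parseval's identity and \eqref{eq:lowfreq} give, for small $t$,
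$$
\|B^\top q\|_2\ge c\,d^{-s}\|\Pi_d(rqG_u)\|\ge t^\eps\|r\|.
$$
Divide the pairs $(u,\gamma)$ with $\|r\|\ge\gamma^\tau$ into $O(\log(1/t))$ classes on which $y\le\|r\|\le2y$, with $y\ge t/2$. Apply Lemma~\ref{lem:net} to each class with $\varsigma=t^\eps y$; its Lipschitz hypothesis follows from Appendix~\ref{app:basic}. Outside an event of probability $Ct\log(1/t)$, all these pairs satisfy $\|V\|_\infty\ge t^{2\eps}\|r\|/2$. The probabilities are summable over $t=2^{-i}$, and the Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Fix $j,l$, and condition on the labels and on all features except the $j$th. This fixes $\wh r$ and $\|\wh g-\eta\|_n$ for every $u$ with $u_j=0$. Since $\eta$ does not depend on $x_j$, the variables $\zeta_i=x_{ij}$ are conditionally independent with densities bounded by $C$. We have $\wh V=B\zeta$, where
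$$
B_{ki}=n^{-1}\wh r_i\,x_{il}^k\,G_u(x_i),\qquad\|B^\top q\|_2^2=n^{-1}\E_n(\wh r^2q^2G_u^2).
$$
There is $c_1>0$ such that, with probability tending to one, at least $c_1n$ observations have $|z_i-\eta(x_i)|\ge c_1$. If $\|\wh g-\eta\|_n\le\delta$ and $\delta$ is small, then at least $c_1n/2$ observations have $|\wh r_i|\ge c_1/2$.

The set $\{|q|\le y\}$ is a union of at most $K$ intervals in $x_l$. By \eqref{eq:remez} and the Glivenko--Cantelli theorem, there is a fixed $y>0$ such that, with probability tending to one, this set contains at most $c_1n/4$ observations for every unit $q$. Both events are determined by the conditioning variables. On them, $\|B^\top q\|_2\ge cn^{-1/2}$.

Apply Lemma~\ref{lem:net} with $\varsigma=cn^{-1/2}$ and $t=2^{-i}n^{-1/2}$, for $i\ge0$. The failure probabilities sum to $O(n^{-1/2})$.
\end{proof}

\section{Supplementary Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:rough}
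A nonconstant $\eta$ is rough if it is constant on a nonempty open subset of $\Omega$, or if $\eta=(1+e^{-Q})^{-1}$ for a polynomial $Q$.
\end{lemma}

\begin{proof}
We show that $E_k\ge C^{-k}$ for large $k$. Suppose $\eta=b_0$ on a subcube $\Omega'$. Rescaling \eqref{eq:poly} to $\Omega'$ gives $\|\Pi_k\eta-b_0\|\le C^k\|(\Pi_k\eta-b_0)1_{\Omega'}\|\le C^kE_k$. The left side converges to $\|\eta-b_0\|>0$.

In the logistic case, let $h=(1+e^{-Q})\Pi_k\eta-1$, so that $\|h\|\le CE_k$. At a complex point where $Q=i\pi$ we have $h=-1$. Hence $[h]_R\ge1$ for some fixed $R$. For every $R'\ge R$, \eqref{eq:poly} gives $[h]_{R'}\le C_{R'}(CR')^k$. By \eqref{eq:trunc}, $t_k=[h-T_{2k}h]_R$ therefore decays faster than every geometric sequence. Applying \eqref{eq:poly} to $T_{2k}h$ gives $1\le C^k(E_k+t_k)$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:emp}
Under Assumption~\ref{as:design} there are events $\Ecal_n$ with $\Pr(\Ecal_n)\to1$ and the following property. Fix $A,B\ge1$. On $\Ecal_n$ and for large $n$, for all $u\in[0,U]^p$, all $\gamma\in[n^{-A},1]$ and all $h$ with $\|h\|_\star\le n^B$,
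\begin{gather}
\|\wh g-g\|^2+\gamma\|\wh f-f\|_u^2\le C\psi_n^2,\label{eq:close}\\
|\E_n(\wh rh)-\E(rh)|\le C(\psi_n\|h\|+n^{-2}),\qquad|\E_n(\wh rh)|\le C(\Delta\|h\|+n^{-2}).\label{eq:corr}
\end{gather}
Moreover, let $(u,\wh b,\wh f)$ be a solution. Let $(u',b',f')$ be feasible in \eqref{eq:main}, with $g'=b'+f'$ satisfying $\|g'\|\le2$ and $\|g'\|_\star\le n^B$. Then
\begin{equation}\label{eq:compare}
c\|\wh g-\eta\|^2+\gamma\|\wh f\|_u^2+\lambda\|u\|_1\le C\|g'-\eta\|^2+\gamma\|f'\|_{u'}^2+\lambda\|u'\|_1+C\psi_n^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Ecal_n$ be the event that the squares of $(\E_n-\E)(e_\nu e_{\nu'})$ and $(\E_n-\E)(Ze_\nu)$, over $|\nu|,|\nu'|\le\log n$, sum to at most $\psi_n^2$. This sum has mean $O((\log n)^{3p}/n)$, so $\Pr(\Ecal_n)\to1$. We may assume $B\ge A+1$. By \eqref{eq:markov}, a function with $\|h\|_\star\le n^B$ is uniformly approximated by $T_{\log n}h$ to within any negative power of $n$. Hence, on $\Ecal_n$, all such $h,h'$ satisfy
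\begin{equation}\label{eq:conc}
|(\E_n-\E)(hh')|\le\psi_n\|h\|\|h'\|+n^{-2},\qquad|(\E_n-\E)(Zh)|\le\psi_n\|h\|+n^{-2}.
\end{equation}
Subtracting the normal equations \eqref{eq:normal} gives
$$
\|\wh g-g\|_n^2+\gamma\|\wh f-f\|_u^2=(\E_n-\E)\{(Z-g)(\wh g-g)\}.
$$
By \eqref{eq:conc}, the right side is at most $C\psi_n\|\wh g-g\|+2n^{-2}$, and $\|\wh g-g\|_n^2\ge c\|\wh g-g\|^2-n^{-2}$. This proves \eqref{eq:close}. Then \eqref{eq:corr} follows from
$$
\E_n(\wh rh)-\E(rh)=(\E_n-\E)\{(Z-\wh g)h\}+\E\{(g-\wh g)h\}.
$$
Finally, $(Z-\wh g)^2-(Z-g')^2=(\wh g-g')(\wh g+g'-2Z)$. By \eqref{eq:conc}, its sample mean is at least
$$
\E(\wh g-\eta)^2-\E(g'-\eta)^2-C\psi_n\|\wh g-g'\|-Cn^{-2}.
$$
Optimality and the inequality between arithmetic and geometric means give \eqref{eq:compare}.
\end{proof}

\begin{lemma}\label{lem:opt}
Let $(u,\wh b,\wh f)$ be a solution with $\gamma\le\min(1,2/\sigma_+^2)$.
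\begin{enumerate}
\item[(a)] We have $\lambda\|u\|_1\le1$, and $\lambda u_j\le2\E_n(\wh r\,x_j\partial_j\wh f)$ for every $j$.
\item[(b)] Let $u_j=0$ and let $h\in\Hcal_u$ satisfy $\|h\|_\infty\le1$. Put $\Gamma=\{\E_n(\wh rx_jh)\}^2/(2+\|h\|_u^2)$. Then
\begin{equation}\label{eq:entrycrude}
\Gamma\le(\lambda+4)\sqrt\gamma .
\end{equation}
In the setting of Lemma~\ref{lem:emp}, with $\omega=\gamma(1+\|\wh f\|_u)$,
\begin{equation}\label{eq:entryfine}
\Gamma\le\lambda\sqrt\gamma+C(\Delta\omega+\omega^2+n^{-2}).
\end{equation}
\item[(c)] In the setting of Lemma~\ref{lem:emp}, $u_j>0$ implies $\lambda\gamma\le Cu_j\Delta^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first bound follows by comparison with $(0,0,0)$. For the second, replace $u_j$ by $tu_j$, and replace the argument $x_j$ of $\wh f$ by $tx_j$, where $0<t\le1$. By \eqref{eq:rkhs} the norm is unchanged. The derivative of the objective at $t=1$ is $\lambda u_j-2\E_n(\wh rx_j\partial_j\wh f)$, and it must be nonpositive.

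(b) Let $y=\E_n(\wh rx_jh)/(2+\|h\|_u^2)$, so that $|y|\le1$ and $|y|\|h\|_u\le1$. Raise the $j$th weight to $\sqrt\gamma$, call the new weights $u'$, and put
$$
f'=(\wh f+yx_jh)e^{-\gamma x_j^2/2},\qquad v=f'-\wh f-yx_jh .
$$
By \eqref{eq:rkhs}, $\gamma\|f'\|_{u'}^2=\gamma\|\wh f\|_u^2+y^2\|h\|_u^2$. The new residual is $\wh r-yx_jh-v$, and the objective cannot decrease. Therefore
$$
0\le-2y\,\E_n(\wh rx_jh)+y^2(2+\|h\|_u^2)+2|\E_n(\wh rv)|+2\|v\|_\infty^2+\lambda\sqrt\gamma .
$$
The first two terms sum to $-\Gamma$. We have $\|v\|_\infty\le\omega/2\le\sqrt\gamma$ and $\|v\|_\star\le C\gamma^{-1/2}$. Bounding $\E_n(\wh rv)$ with $\|\wh r\|_n\le1$ gives \eqref{eq:entrycrude}, and bounding it with \eqref{eq:corr} gives \eqref{eq:entryfine}.

(c) By \eqref{eq:normal}, $x_j\partial_j\wh f=\gamma^{-1}u_j^2v$, where now $v(x)=x_j\E_n\{\wh r\,(X_j-x_j)k_u(x,X)\}$. By \eqref{eq:growth}, $\|v\|_\star\le C$. Applying \eqref{eq:corr} for each fixed $x\in\Omega$ gives $\|v\|_\infty\le C\Delta$. A second application gives $|\E_n(\wh rv)|\le C\Delta^2$. The claim follows from (a).
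\end{proof}

\begin{lemma}\label{lem:large}
Suppose that $\eta$ is not a polynomial. For each $\theta>0$ there are $\delta,\gamma_0>0$ such that $\gamma\le\gamma_0$ and $\|\wh g-\eta\|\le\delta$ imply $\|u\|_\infty\ge\gamma^\theta$.
\end{lemma}

\begin{proof}
If $\|u\|_\infty<\gamma^\theta$, then \eqref{eq:growth} with $R=\gamma^{-\theta}$ gives $[\wh f]_R\le e^p\gamma^{-1/2}$. By \eqref{eq:trunc}, $\|\wh f-T_{1/\theta}\wh f\|_\infty\le e^p\sqrt\gamma$. So $0<E_{1/\theta}\le\delta+e^p\sqrt{\gamma_0}$, which fails for small $\delta$ and $\gamma_0$.
\end{proof}

\begin{lemma}\label{lem:net}
Let $\eps$ and $K$ be as in \eqref{eq:V}, let $0<t\le1$, and let $\Theta\subset[0,U]^p\times[t/2,t]$. Let $\zeta$ have independent coordinates with densities bounded by $C$. Suppose that $V(\vartheta)=V^0(\vartheta)+B(\vartheta)\zeta\in\R^K$ is $Ct^{-2}$-Lipschitz on $\Theta$, where $V^0$ and $B$ are nonrandom. Suppose also that $\|B(\vartheta)^\top q\|_2\ge\varsigma\ge t^2$ for all $\vartheta\in\Theta$ and all unit $q$. Then, with $C'$ independent of the dimension of $\zeta$,
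$$
\Pr\Big(\inf_{\vartheta\in\Theta}\|V(\vartheta)\|_\infty<t^\eps\varsigma\Big)\le C't .
$$
\end{lemma}

\begin{proof}
Theorem~1.1 of \cite{RV} states that if a random vector has independent coordinates with densities bounded by $b$, then its orthogonal projection onto any $K$-dimensional subspace has density at most $(C_0b)^K$, where $C_0$ is absolute. So each $V(\vartheta)$ has density at most $(C/\varsigma)^K$.

Take a $t^5$-net in $\Theta$ with at most $Ct^{-5(p+1)}$ points. Moving to the net changes $V$ by at most $Ct^3\le Ct^\eps\varsigma$. By the union bound, the probability is at most $Ct^{-5(p+1)}(Ct^\eps)^K\le C't$.
\end{proof}

The last lemma is a quantitative form of the classical Wronskian argument that limits rational approximation of the exponential function.

\begin{lemma}\label{lem:wronskian}
Let $P,Q$ be polynomials of degree at most $k$, with $k\ge1$, and let $M^2R^2\ge32k+2$. Then
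$$
[P\,\partial_lQ-Q\,\partial_lP+M^2x_lPQ]_R\ge R^{-1}C^{-k}[P]_R[Q]_R .
$$
\end{lemma}

\begin{proof}
Assume $PQ\ne0$, and let $\zeta$ be uniform on the complex polydisc of radius $R$. We have $\E|\zeta_l-y|^{-1}\le2/R$ for every $y\in\mathbb C$. Factoring in the variable $\zeta_l$ gives $\E|\partial_lP/P|\le2k/R$, and the same holds for $Q$. Thus each of the events
$$
|\zeta_l|\ge R/2,\qquad|\partial_lP/P|+|\partial_lQ/Q|\le16k/R
$$
has probability at least $3/4$.

Mahler's inequality \cite{Mahler} bounds the modulus of each monomial term of $P$ on a torus by $2^{pk}$ times the geometric mean of $|P|$ over that torus. Apply it to the largest term of $[P]_R$ and average over the radii. This gives $\E\log|P(\zeta)|\ge\log[P]_R-Ck$, and likewise for $Q$. Since $|P(\zeta)|\le[P]_R$ and $|Q(\zeta)|\le[Q]_R$, Markov's inequality shows that $|PQ(\zeta)|\ge C^{-k}[P]_R[Q]_R$ with probability at least $3/4$.

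Some $\zeta$ lies in all three events. At that point the polynomial in the statement has modulus at least $(M^2R/2-16k/R)|PQ(\zeta)|\ge R^{-1}|PQ(\zeta)|$, which proves the lemma.
\end{proof}

\end{document}
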